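# The Limits of Privacy-Preserving Decision Tree Learning with One Message per Customer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Zhong, and Wright showed how a miner can learn a naive Bayes classifier exactly from customers who each send one message, with privacy even when some customers collude with the miner. Their protocols for ID3 trees and association rules have exponential cost. They asked whether these can be made efficient, and conjectured that new techniques would be needed.

We answer this question for protocols that are meant to reveal only the mined result. Consider exact, polynomial-time, one-message protocols for ID3 with two classes and multi-valued attributes. Allow any trusted setup, let one customer collude with the miner, and concede every tree that the pair can obtain by varying her record. We prove unconditionally that no such protocol has an efficient simulator. Assuming fully homomorphic encryption and learning with errors, we give a distribution of data sets on which every such protocol discloses a secret that the conceded trees hide. The weaker, indistinguishability form of privacy implies witness encryption for NP. With sub-exponential security and a sub-exponentially secure local pseudorandom generator, it implies indistinguishability obfuscation for all circuits. Conversely, obfuscation and one-way functions achieve it. For frequent itemsets, a local generator rules out simulation with communication bounded by any fixed polynomial, even without collusion.

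## 1 Introduction

A survey of many customers is easiest to run when each customer sends one message and leaves. Yang, Zhong, and Wright [YZW05] called this the *reduced interaction* model. They gave a protocol that reveals the sum of the customers' bits and nothing more, even to a miner who colludes with other customers. A naive Bayes classifier is a short list of such sums, so it can be learned privately and exactly.

Decision trees and association rules are also computed from sums, but the sums are chosen adaptively. The protocols of [YZW05] therefore compute all joint frequencies in advance, at a cost exponential in the number of attributes. Their paper closes by asking whether these two tasks can be made as efficient as naive Bayes learning.

We study this question under the privacy goal that [YZW05] sets for naive Bayes: the miner should learn only the result. Allowing the frequencies to leak would leave little to protect. All joint frequencies together determine the multiset of records. Even the counts that ID3 actually consults let one colluder find the multiplicity of any record. She submits that record with its label flipped and reads the class counts at her leaf.

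Some leakage is unavoidable. The miner and a colluder can recompute her message for any record and finish the protocol again. They thus have access to the *residual function*, which maps her record to the resulting tree. The question is whether a protocol can hide everything else.

**1.1 Related Work** Lindell and Pinkas [LP02] gave an interactive two-party protocol for ID3. Without collusion, one message per customer suffices for any efficient function, given shared keys and one-way functions [FKN94]. With collusion, two rounds suffice, given two-round oblivious transfer [BL18, GS18]. Our ID3 results therefore concern the first case that these general solutions leave open.

Residual privacy was studied by Halevi, Lindell, and Pinkas [HLP11] and by Beimel et al. [BGI+14]. Collusion-resistant one-message computation of *arbitrary circuits* is known to imply obfuscation and to follow from it [GGG+14, BGI+14, HIJ+17]. For protocols built from a secure sum, see [HIKR23, BEGI25]. The known hardness argument gives the honest parties a circuit and computes the universal function. It does not apply to a fixed learner such as ID3, whose output displays every decision that it makes.

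Obfuscation of all circuits reduces, under additional assumptions, to obfuscation of NC¹ [GGH+13] and of certain constant-degree computations [Lin16]. Our proof of Theorem 3.4 follows Lin in combining local randomized encodings [AIK06] with a constant-depth version of the tree of [GGM86]. Daniely and Vardi [DV21] encode local generators in simple classifiers to prove hardness of learning. The arguments that turn our constructions into impossibility results come from the obfuscation literature, and we credit them where they are used.

**1.2 Our Contribution** Our main construction makes ID3 evaluate a program with a hidden table. One customer's record selects the input. The greedy choice of attributes carries out an arbitrary public computation, and one comparison of entropies applies an arbitrary predicate to several hidden bits. Whatever record she submits, the whole tree depends on the hidden table only through that one output bit.

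For exact and efficient ID3 protocols with one colluder, we obtain the following.

- Simulation is impossible, even with access to the residual function. No assumption is needed (Theorem 3.1).
- Assuming fully homomorphic encryption and learning with errors (LWE), one efficient attack recovers a planted secret from every protocol (Theorem 3.2).
- Indistinguishability privacy implies witness encryption for NP. Its statistical form, and hence a solution based only on ideal frequency counts, would collapse the polynomial hierarchy (Theorem 3.3).
- Sub-exponential indistinguishability privacy and a sub-exponentially secure local generator imply obfuscation of all circuits (Theorem 3.4). Obfuscation and one-way functions suffice in the other direction (Theorem 3.5).

These are worst-case statements. Our data sets are engineered, and their attributes have domains of polynomial size.

Section 2 gives the construction, and Section 3 derives these results. Section 4 treats association rules, and Section 5 lists open questions.

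## 2 Programming ID3

**2.1 Problem Formulation** There are $n$ customers. Each holds a record with $m$ attributes, each taking at most $d$ values, and a class in $\{0,1\}$. We write $[M]=\{0,\dots,M-1\}$, take logarithms to base 2, and put
$$\psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$
This function is homogeneous of degree one and concave. It is therefore superadditive, and strictly so on pairs that are not proportional. Also $\psi(a,a)=2a$ and $\partial\psi/\partial a=\log((a+b)/a)$.

Suppose that $n_{v,c}$ of the records at a node have class $c$ and value $v$ in attribute $A$. The *cost* of $A$ is $\sum_v\psi(n_{v,0},n_{v,1})$, so least cost means greatest information gain. Adding one record raises any cost by between $0$ and $\log n+2$.

If a node has only one class, or no unused attribute, ID3 makes it a leaf with the majority label. Otherwise ID3 chooses an unused attribute of least cost and creates a child for each value that occurs. Ties are broken in a fixed order. Costs are logarithms of rationals of polynomial length, so they can be compared exactly in polynomial time.

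A *protocol* starts with a trusted setup, which takes a security parameter $\lambda$ and produces public parameters and one key per customer. Each customer sends one message. The miner computes the result deterministically from the messages and the public parameters. The protocol is *exact* if the result is always correct, and *efficient* if all algorithms run in time polynomial in $\lambda,n,m,d$. The key distribution of [YZW05] is a special case of this setup.

**2.2 Definition of Privacy** The *view* of the miner and a coalition consists of the public parameters, the coalition's keys, and the other customers' messages. The *residual function* maps the coalition's records to the result, with the other records fixed. For one colluder and an honest data set $\mathcal D$, it is $r\mapsto \mathrm{ID3}(\mathcal D+r)$.

DEFINITION 1. A protocol is *simulation-private* if a probabilistic polynomial-time simulator, given oracle access to the residual function, produces an output computationally indistinguishable from the view.

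DEFINITION 2. A protocol is *indistinguishability-private* if any two honest data sets of the same size and with the same residual function give computationally indistinguishable views.

Definition 1 relaxes the definition in [YZW05], whose simulator receives a single output. Definition 2 is weaker still. Distinguishers are non-uniform, and instances have size polynomial in $\lambda$. Security is *sub-exponential* if, for some fixed $\epsilon>0$, circuits of size $2^{\lambda^\epsilon}$ have advantage at most $2^{-\lambda^\epsilon}$ for large $\lambda$.

**2.3 Construction** A *lookup program* with $\kappa$ lookups computes
$$\Pi(x)=P\big(g(W_1(x)),\dots,g(W_\kappa(x))\big).$$
Here $W$ is a Boolean circuit that outputs $\kappa$ addresses in $[M]$, $P$ is a predicate on $\kappa$ bits, and $g:[M]\to\{0,1\}$ is a secret table. The *public part* is $(W,P,M)$. We put $|\Pi|=|W|+M$.

THEOREM 2.1. *For each lookup program $\Pi$ there are a data set $\mathcal D_\Pi$, maps $x\mapsto r_x$ and $r\mapsto x_r$, and an algorithm $S$ such that:*

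1. *For every input $x$, the value $\Pi(x)$ can be read from $\mathrm{ID3}(\mathcal D_\Pi+r_x)$.*
2. *For every record $r$, $\ \mathrm{ID3}(\mathcal D_\Pi+r)=S(r,\Pi(x_r))$.*

*The schema, the number of records, the two maps, the reading procedure and $S$ depend only on the public part. All are computable, as is $\mathcal D_\Pi$, in time $\tau(\kappa)|\Pi|^{c}$, where $c$ is an absolute constant and $\tau$ is computable.*

We first show that sums of entropies can express any predicate. For real $y\in[0,\kappa]$, put $\sigma=\kappa+y$ and
$$E(y)=\psi(3\kappa+2,\,3\kappa+1)-\psi(\sigma+2,\,\sigma+1)-\psi(3\kappa-\sigma,\,3\kappa-\sigma).$$

LEMMA 2.1. *For each $P$ one can compute integers $c_v$, $v\in\{0,1\}^\kappa$, such that $\sum_v c_vE(\mathrm{dist}(u,v))$ is at least $1$ when $P(u)=1$ and at most $-1$ when $P(u)=0$. Here $\mathrm{dist}$ is Hamming distance.*

Proof: Strict superadditivity gives $E>0$. Next,
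$$E'(y)=2-\log\frac{(2\sigma+3)^2}{(\sigma+1)(\sigma+2)}<0 .$$
For $s\ge2$,
$$E^{(s)}(y)=\frac{(-1)^s(s-2)!}{\ln 2}\Big[(\sigma+1)^{1-s}+(\sigma+2)^{1-s}-2(\sigma+\tfrac32)^{1-s}\Big],$$
and the bracket is positive by strict convexity. So each derivative of $E$ has constant nonzero sign on $[0,\kappa]$. By the mean value theorem, so does each forward difference $\Delta^sE$.

The matrix $\big(E(\mathrm{dist}(u,v))\big)_{u,v}$ is diagonalized by the characters of $\{0,1\}^\kappa$. A character of weight $s$ has eigenvalue
$$(-1)^s\sum_{z\in\{0,1\}^{\kappa-s}}\Delta^sE(|z|)\ne0 .$$
Hence some real coefficients make the sum equal to $2P(u)-1$. Scaling and rounding give suitable integers, and an exhaustive search finds them. ■

We rewrite $W$ as a sequence of *words* $w_1,\dots,w_k\in[M]$, where $M\ge2$. The first $\ell\ge2$ words, taken modulo 2, are the input bits. Each later word is
$$w_j=h_j(w_{p(j)},w_{q(j)}),\qquad p(j)<q(j)<j, \tag{1}$$
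for a public table $h_j$. Such steps can evaluate gates and assemble bits into addresses. We arrange that the last $\kappa$ words are the addresses and that none of them is an input word.

The data set is built from *points*. A point $\omega$ has a pair of positive integer weights $(\mu_0(\omega),\mu_1(\omega))$, one per class, and its *mass* is their sum. A *balanced point of weight $u$* has weights $(u,u)$. Figure 1 gives the construction.

---

**Light points.**

- For each $j>\ell$ and $\alpha,\beta\in[M]$, there is a balanced *check point* $(j,\alpha,\beta)$ of weight 1.
- For each $v\in\{0,1\}^\kappa$ there are $|c_v|$ *gadgets*. Each has a *bias point* with weights $(2,1)$. For each $1\le i\le\kappa$ and $\alpha\in[M]$, it also has two balanced points: a *left point* of weight $1+[g(\alpha)\ne v_i]$ and a *right point* of weight $1+[g(\alpha)=v_i]$.

Let $Q$ be the maximum of $200$, $k$, and one plus the mass of all light points.

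**Heavy points.**

- The *flag* is balanced, of weight $Q$.
- For $1\le j\le k$, *marker* $j$ is balanced, of weight $(k+1-j)Q^2$.
- The *core* has weights $(6B,1)$, where $B$ is one plus the mass of all other points.

**Selectors.** For $1\le j\le k$ and $\gamma\in[M]$, the selector $A_{j,\gamma}$ *removes*:

- marker $j$;
- the check points $(j,\alpha,\beta)$ with $h_j(\alpha,\beta)=\gamma$;
- the check points $(l,\alpha,\beta)$ with $p(l)=j$ and $\alpha\ne\gamma$, or with $q(l)=j$ and $\beta\ne\gamma$;
- if $w_j$ is the $i$th address, all left and right points with index $(i,\alpha)$, $\alpha\neq\gamma$.

**Partitions $f_0,f_1$ of the points.** The flag is one part. The core, markers and check points form another. A *closed* gadget is one part. An *open* gadget is two parts: its left points with its bias point, and its right points. Gadgets with $c_v>0$ are open in $f_1$ and closed in $f_0$. Those with $c_v<0$ are open in $f_0$ and closed in $f_1$.

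**Records.** Give the pairs $(\omega,c)$ distinct numbers $\#(\omega,c)\in[Z]$, where $Z$ is the number of pairs. For each pair and each *pad* $t\in[Z]$, include $B\mu_c(\omega)$ copies of the record with class $c$ and attributes
$$A_{j,\gamma}=\begin{cases}t&\text{if }A_{j,\gamma}\text{ removes }\omega,\\ \mathsf{keep}&\text{otherwise,}\end{cases}$$
$$F_i=(f_i(\omega),t)\quad(i=0,1),\qquad K=\#(\omega,c)+t \bmod Z .$$

Figure 1: The Data Set $\mathcal D_\Pi$.

---

The table $g$ affects only the multiplicities of records. Corresponding left and right points have total weight 3, so $Q$, $B$ and $Z$ are public. The total mass is $7B$, and $2Q^2\le B\le2Q^4$. Counting the colluder, there are $n=7B^2Z+1\le49B^3+1$ records. This gives the size bound, and also
$$\log n+2<B. \tag{2}$$

**2.4 Analysis** The selectors trace the computation along one path of the tree. Every branch leaving that path fixes the pad. The attribute $K$ then identifies the record, which stops ID3 from making any further comparison that depends on $g$.

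Proof of Theorem 2.1: The *spine* is the path from the root along the $\mathsf{keep}$ edges of selectors. The honest records at a spine node are all the records of the points not yet removed.

*Gains on the spine.* Let $(a,b)$ be the total weights of these points. Then $a\ge6b$, because the core is never removed. Define the *gain* of a partition of these points as $\psi(a,b)$ minus the sum of $\psi$ over its parts. On the honest records, an attribute has cost $BZ(\psi(a,b)-\text{gain})$, with the following gains.

- $K$ has gain 0, since each of its values occurs with every remaining pair $(\omega,c)$ for exactly one pad.
- $F_i$ has the gain of $f_i$.
- A selector removes only balanced points. If their total weight is $u$, its gain is
$$\Gamma(u)=\psi(a,b)-2u-\psi(a-u,b-u).$$

For $0\le u\le b-1$ we have $a-u\ge6(b-u)$, so
$$\Gamma'(u)=\log\frac{(a+b-2u)^2}{4(a-u)(b-u)}\ge\log\frac{49}{24}>1. \tag{3}$$
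By (2), the extra record $r$ cannot reverse a difference of 1 in gain.

*The first $k$ choices.* We show by induction that the $j$th attribute on the spine is a selector $A_{j,w_j}$, and that these words satisfy (1).

At step $j$, markers $j,\dots,k$ remain. Each $A_{j,\gamma}$ removes weight at least $(k+1-j)Q^2$. Every other selector removes less than $(k-j)Q^2+Q$.

In $f_i$, the points outside the core's part have mass at most $3Q$. The partial derivatives of $\psi$ are at most $\log(7B)$ in the relevant range. So $F_i$ has gain at most
$$3Q\log(14Q^4)\le Q^2-1 .$$
By (3), ID3 therefore chooses some $A_{j,\gamma}$.

Apart from the check points $(j,\alpha,\beta)$, all the selectors $A_{j,\gamma}$ remove the same weight. If $j>\ell$, exactly one such check point remains, namely $(j,w_{p(j)},w_{q(j)})$. Only the selector with $\gamma=h_j(w_{p(j)},w_{q(j)})$ removes it, so this selector wins by (3).

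If $j\le\ell$, all the $A_{j,\gamma}$ have the same honest counts $n_{v,c}$. These counts do not depend on $g$, because corresponding left and right points are removed together. So the choice is determined by $r$ and the public part. We let $x_r$ be the input given by the resulting words $w_1,\dots,w_\ell$.

*The last choice.* After $k$ steps, every selector removes weight at most $Q-1$. Each $f_i$ separates the flag from the other points, so its gain is at least $\Gamma(Q)$ by superadditivity. Thus ID3 chooses $F_0$ or $F_1$.

Let $u\in\{0,1\}^\kappa$ list the values of $g$ at the computed addresses. In a gadget for $v$, the remaining left points have total weight $\sigma=\kappa+\mathrm{dist}(u,v)$. The remaining right points have total weight $3\kappa-\sigma$. Opening the gadget therefore adds $E(\mathrm{dist}(u,v))$ to the gain, and
$$\mathrm{gain}(F_1)-\mathrm{gain}(F_0)=\sum_vc_vE(\mathrm{dist}(u,v)).$$
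By Lemma 2.1, ID3 chooses $F_{\Pi(x_r)}$. The spine ends here.

*The rest of the tree.* Consider a child of a spine node that is not itself on the spine. If it holds only $r$, it is a leaf. Otherwise its honest records share one pad and include both classes. Their set of points is determined by the path and the public part.

On these records $K$ has cost 0. Any other attribute is constant on each point, so it has cost at least $B\psi(1,1)=2B$. By (2), ID3 chooses $K$.

Each resulting child holds copies of at most one honest record, and possibly $r$. It is a leaf unless both are present with different classes. In that case the attributes on which they differ have cost 0, and all the others have the same positive cost. ID3 takes the first unused attribute on which they differ. If there is none, it exhausts the attributes in order and outputs the honest label, which has at least $B$ copies. None of these choices depends on $g$.

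This proves (2) of the theorem. The algorithm $S(r,i)$ runs ID3 on $r$ and the data set for the all-zero table, and forces the choice $F_i$ at the end of the spine.

*Choosing the input.* Given $x$, compute its words $w_j$. Let $r_x$ have class 0, value $\mathsf{keep}$ on each $A_{j,w_j}$, and value $0$ on every other selector. Its remaining values are arbitrary.

At a step $j\le\ell$, adding $r_x$ to a $\mathsf{keep}$ branch raises the cost by at most $\log(7/6)$. Adding it to a branch with counts $(y,y)$, $y\ge1$, raises the cost by at least $\log\frac{2y+1}{y+1}\ge\log(3/2)$. So ID3 chooses $A_{j,w_j}$, and $r_x$ stays on the spine. The spine thus ends with $F_{\Pi(x)}$, which proves (1) of the theorem. ■

## 3 Protecting Customer Privacy in Learning ID3 Trees

Fix an exact, efficient protocol for ID3. Given $\Pi$, let $\mathcal O(\Pi)$ consist of its public part and the view of the miner and one colluder when the other customers hold $\mathcal D_\Pi$.

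From $\mathcal O(\Pi)$ one can build a circuit for $\Pi$. On input $x$, the circuit computes the colluder's message for $r_x$, runs the miner, and reads the tree. For fixed $\kappa$, producing $\mathcal O(\Pi)$ and this circuit takes time $O((\lambda+|\Pi|)^c)$, where $c$ does not depend on $\kappa$.

Call two programs *equivalent* if they have the same public part and compute the same function. By Theorem 2.1, their data sets have the same residual function. Under Definition 2, their images under $\mathcal O$ are therefore indistinguishable.

**3.1 Impossibility of Simulation** A function that cannot be learned from queries cannot have its code simulated [BGI+12]. Theorem 2.1 places such a function inside ID3.

THEOREM 3.1. *No exact, efficient protocol for ID3 is simulation-private against the miner and one customer.*

Proof: For $\alpha\in[\lambda]^\kappa$, let $\Pi_\alpha(x)=[x=\alpha]$. This is a lookup program of size $O(\lambda)$ for fixed $\kappa$. Its table holds the indicator vectors of the $\kappa$ coordinates of $\alpha$, and $P$ is conjunction. Let $\Pi_\emptyset$ have the same public part and the all-zero table.

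On these data sets, a simulator makes $O(\lambda^{c'})$ queries, with $c'$ independent of $\kappa$. Fix $\kappa>c'$. A query $r$ has the same answer for $\Pi_\alpha$ and $\Pi_\emptyset$ unless $x_r=\alpha$. Averaging over $\alpha$, we find one for which the two simulated views have statistical distance $o(1)$. The two real views are distinguished with certainty by evaluating at $\alpha$, which is a contradiction. ■

**3.2 An Attack on Every Protocol** The failure of simulation can be turned into the recovery of a secret. We use the unobfuscatable functions of [BGI+12], in the form given in [GKW17, WZ17].

Those two papers construct *lockable obfuscation* from LWE. Given a circuit $C$, a sufficiently long string $\beta$ and a bit $b$, it produces a program $\mathrm{Lock}(C,\beta,b)$ that outputs $b$ on every $y$ with $C(y)=\beta$. If $\beta$ is uniform and independent of everything else, this program can be simulated from the lengths alone.

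THEOREM 3.2. *Assume LWE and compact fully homomorphic encryption. There is a polynomial-time samplable distribution of pairs $(\mathcal D,b)$, with $b$ a uniform bit, such that:*

1. *No polynomial-time algorithm with oracle access to $r\mapsto\mathrm{ID3}(\mathcal D+r)$ guesses $b$ with non-negligible advantage.*
2. *In every exact, efficient protocol for ID3, the miner and one customer recover $b$ in polynomial time, except with negligible probability.*

Proof: Let $\kappa$ tend to infinity with $\lambda$, slowly enough that the algorithms of Theorem 2.1 remain polynomial. Choose encryption keys $(pk,sk)$, a uniform $\alpha\in[\lambda]^{\kappa-2}$ and a uniform $\beta$. Form the string
$$z=\big(pk,\ \mathrm{Enc}_{pk}(\alpha),\ \mathrm{Lock}(\mathrm{Dec}_{sk},\beta,b)\big).$$
Pad $z$ and $\beta$ with zeros to a common length. Let $\mathcal D=\mathcal D_\Pi$ for
$$\Pi(x,i)=[x=\alpha]\,\beta_i\oplus z_i ,$$
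which uses $\kappa$ lookups.

The attacker builds a circuit for $\Pi$ from the view and reads $z$ by evaluating at a random $x$. It then applies $x\mapsto(\Pi(x,i)\oplus z_i)_{i\le|\beta|}$ homomorphically to $\mathrm{Enc}_{pk}(\alpha)$. The result encrypts $\beta$, so the locked program returns $b$.

Now consider an oracle algorithm. Answer its queries through $S$ as though $\Pi(x,i)=z_i$. The answers change only if some query $r$ has $x_r=(\alpha,i)$; call this a *hit*. In the modified experiment, $\beta$ occurs only in the locked program, which we may replace by its simulation. Then $sk$ is unused, so we may replace $\mathrm{Enc}_{pk}(\alpha)$ by an encryption of zeros.

Each replacement changes the probabilities of a hit and of a correct guess negligibly. Afterwards, $\alpha$ and $b$ are independent of all that the algorithm sees. Since $\lambda^{\kappa-2}$ is superpolynomial, a hit has negligible probability, and the guess is correct with probability $1/2$. ■

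**3.3 Indistinguishability and Obfuscation** We turn to Definition 2. *Witness encryption* [GGSW13] encrypts a bit under a circuit $V$. Any satisfying assignment of $V$ decrypts, and the bit is hidden if $V$ is unsatisfiable. The next proof follows the corresponding arguments for obfuscators [GGH+13, GR07].

THEOREM 3.3. *An exact, efficient protocol for ID3 that is indistinguishability-private against the miner and one customer yields witness encryption for NP. If its privacy is statistical, the polynomial hierarchy collapses.*

Proof: Let $\Pi_b(x)=g(V(x))$, where $g(0)=0$ and $g(1)=b$. Encrypt $b$ as $\mathcal O(\Pi_b)$. Evaluation at a satisfying assignment returns $b$. If there is none, $\Pi_0$ and $\Pi_1$ are equivalent.

With statistical privacy, the two ciphertext distributions are close when $V$ is unsatisfiable and disjoint otherwise. Deciding between these cases is in $\mathrm{AM}\cap\mathrm{coAM}$ [SV03]. Hence $\mathrm{NP}\subseteq\mathrm{coAM}$, which collapses the hierarchy. ■

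The statistical case covers protocols that use frequency counts as their only cryptographic tool. Suppose that each customer encodes her record as polynomially many bits, and that the honest customers' sums statistically reveal only the residual function. A setup can supply masks that add to zero modulo $n+1$, and this gives a statistically private protocol. In this sense the conjecture of [YZW05] holds for ID3, unless the hierarchy collapses.

An *indistinguishability obfuscator* (iO) is an efficient compiler that preserves the function of a circuit and makes equivalent circuits of equal size indistinguishable. A *local generator* is a polynomial-time constructible pseudorandom generator from $L$ to $L^{1+\Omega(1)}$ bits in which each output bit depends on a constant number of seed bits. It is one of the assumptions used to construct iO in [JLS21], and is not known to imply iO by itself. We need two published results.

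*Local encodings* [AIK06]. Given a local generator, one can construct a circuit $\hat U(C,x;s)$ of size $\mathrm{poly}(\lambda,|C|)$ in which each output bit depends on at most four input bits. Its output can be decoded efficiently to $C(x)$. For uniform $s$, the outputs for two circuits of equal size are indistinguishable if $C_0(x)=C_1(x)$. The reduction is polynomial, so it preserves sub-exponential security.

*Compression suffices* [KNT18a, KNT18b]. Consider obfuscators for circuits whose truth table has polynomial length $N$. Suppose that one runs in time $N^{\gamma}\mathrm{poly}(\lambda,|C|)$ for a constant $\gamma<1$ and is sub-exponentially secure. If sub-exponentially secure one-way functions exist, then iO exists for all circuits.

THEOREM 3.4. *Assume a sub-exponentially secure local generator. If an exact, efficient protocol for ID3 is sub-exponentially indistinguishability-private against the miner and one customer, then iO exists for all circuits.*

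Proof: We build an obfuscator with $\gamma=1/2$. Composing the generator a constant number of times gives $G:\{0,1\}^L\to\{0,1\}^{L^2}$ of constant locality $\rho$. Split its output into $L$-bit blocks $G_a$, $a\in[L]$.

Let $D$ be a constant, fixed below. Let $L$ be the least power of two that is at least $N^{1/D}$, $\lambda$, and the size of $\hat U$. After padding, inputs are vectors $x\in[L]^D$, ordered lexicographically. For a seed $s$, put
$$s_{x_1\dots x_e}=G_{x_e}(\cdots G_{x_1}(s)\cdots).$$

*The program.* For each $1\le e\le D$ and $a\in[L]$, the secret table holds a bit $J[e,a]$, a seed $T[e,a]$ and a circuit description $R[e,a]$. It also holds a string $Y$ and the constants 0 and 1.

On input $(x,p)$, the program finds the first $e$ with $J[e,x_e]=0$ and outputs bit $p$ of
$$\hat U\big(R[e,x_e],\,x;\ G_{x_D}(\cdots G_{x_{e+1}}(T[e,x_e])\cdots)\big).$$
If there is no such $e$, it outputs $Y[p]$.

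The output depends on at most $\kappa_0=D+4D\rho^D+1$ table bits. Their addresses, and the truth table of the function applied to them, can be computed from $(x,p)$. That truth table can be passed to a fixed predicate by lookups of the two constants. So this is a lookup program with $\kappa_0+2^{\kappa_0}$ lookups. Its size is polynomial in $L$, with an exponent independent of $D$.

For circuits $C_0,C_1$ of equal size, $z\in[L]^D$ and a bit $b$, let $\Pi_{z,b}$ have the following table. Set $J[e,a]=[a=z_e]$ and $Y=\hat U(C_b,z;s_z)$. For $a\ne z_e$, set
$$T[e,a]=s_{z_1\dots z_{e-1}a},\qquad R[e,a]=\begin{cases}C_1&a<z_e,\\ C_0&a>z_e.\end{cases}$$
Unused entries are zero. This program outputs the bits of $\hat U(C_1,x;s_x)$ for $x<z$, of $\hat U(C_b,z;s_z)$ at $z$, and of $\hat U(C_0,x;s_x)$ for $x>z$.

*The obfuscator.* Given $C$, choose a uniform $s$, set $C_0=C_1=C$, and apply $\mathcal O$ to $\Pi_{z,0}$ for the first $z$. Output the circuit that, on input $x$, evaluates the result at every position $p$ and decodes. This takes time $O(L^{c_1})$, where $c_1$ does not depend on $D$. With $D=2c_1$, the time is $N^{1/2}\mathrm{poly}(\lambda,|C|)$.

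*Security.* Let $C_0$ and $C_1$ compute the same function. By $D$ applications of the security of $G$, the seed $s_z$ is pseudorandom given all the seeds $T[e,a]$. The security of $\hat U$ then makes the tables of $\Pi_{z,0}$ and $\Pi_{z,1}$ indistinguishable.

If $z'$ is the successor of $z$, then $\Pi_{z,1}$ and $\Pi_{z',0}$ are equivalent for every $s$. Their images under $\mathcal O$ are therefore indistinguishable. The first program in this sequence is equivalent to the one used for $C_0$, and the last to the one used for $C_1$. There are $2L^D=\mathrm{poly}(\lambda)$ programs in the sequence, so security is sub-exponential. ■

The converse is known in substance [GGG+14, HIJ+17]. We include a short proof for our model.

THEOREM 3.5. *If iO and one-way functions exist, then ID3 has an exact, efficient protocol that is indistinguishability-private against the miner and any coalition.*

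Proof: The setup gives customer $i$ a one-time pad for her record, and two seeds $s_{i,j,0},s_{i,j,1}$ for each bit position $j$. She sends her padded record $c_i$ and the seeds $s_{i,j,c_{ij}}$. The public parameters are an obfuscated circuit containing the pads and the images of all seeds under a length-doubling generator. It checks the seeds, removes the pads, and runs ID3.

Take two honest data sets with the same residual function. Sample the honest $c_i$ first, and derive the honest pads from them. Replace the images of the unopened honest seeds by uniform strings, which is an indistinguishable change. With overwhelming probability these strings have no preimages. The circuit then accepts only $c_i$ for each honest $i$. The circuits for the two data sets are now equivalent, so their obfuscations are indistinguishable. ■

## 4 Extension to Association Rule Mining

Here each customer holds a subset of $m$ items. An itemset is *frequent* if at least $\theta$ customers hold all of it. Listing the frequent itemsets of size at most $k$ by the method of [YZW05] takes about $m^k$ counts. We show that the exponent must grow with $k$, whatever cryptography is used. The last step is the incompressibility argument of [AGVW13, HW15].

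THEOREM 4.1. *Assume a local generator. For every integer $c$ there is a constant $k$ with the following property. No exact protocol that lists the frequent itemsets of size at most $k$, with a polynomial-time miner and a view of length $O((\lambda nm)^c)$, is simulation-private against the miner alone.*

Proof: Use $G$ and $s_x$ from Theorem 3.4, with $L=\lambda$ and $D=11c+1$. Let $y_x$ be the first bit of $s_x$. The string $y=(y_x)$ has length $L^D$ and is pseudorandom [GGM86].

The bit $y_x$ is computed by a tree of constantly many gates of $G$. Name each gate or seed position by a word in $[M]$, where $M=L^2$. Each name is a public function of its parent's name and a digit of $x$, and each gate's truth table is a function of its name. After duplicating words, we have
$$y_x=P(g_1(w_1),\dots,g_k(w_k)).$$
Here $k$ and $P$ depend only on $D$ and the locality of $G$. The first $D$ words give $x$ modulo $L$, the others satisfy (1), and only the tables $g_j$ depend on $s$.

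The items are the pairs $(j,\gamma)$, arranged in $k$ columns of size $M$. A *transversal* contains one item from each column. We use three kinds of transactions.

1. For each $u\in P^{-1}(1)$, include $\{(j,\gamma):g_j(\gamma)=u_j\}$.
2. For each $j>D$ and $\alpha,\beta\in[M]$, include the transaction with $(p(j),\alpha)$, $(q(j),\beta)$, $(j,h_j(\alpha,\beta))$, and all items of the other columns.
3. For each pair of items from different columns, include $H$ copies of the complement of the pair. Here $H$ is one more than the number of transactions of the first two kinds.

A transversal lies in at most $k-D+1$ transactions of the first two kinds. Equality holds exactly when it satisfies (1) and has $y_x=1$.

Let $e(I)$ count the pairs in an itemset $I$ that come from different columns. Then $I$ lies in $H\chi(I)$ transactions of the third kind, where
$$\chi(I)=\tbinom k2M^2-|I|(k-1)M+e(I).$$
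Let $\chi_0$ be the value on transversals. Other sets of size $k$ have $\chi<\chi_0$. Smaller sets have $\chi>\chi_0$ once $M\ge k$.

Set $\theta=H\chi_0+k-D+1$. The output then consists of all sets of size less than $k$, and the transversals that satisfy (1) and have $y_x=1$. This list is an efficiently computable injective function of $y$. Neither $n$ nor $\theta$ depends on $s$.

We have $m=O(L^2)$ and $n=O(L^8)$, so the view has length at most $\nu=O(L^{11c})$. Test a string of length $L^D$ as follows. Form its list and run the simulator on it. Accept if the simulated view has length at most $\nu$ and the miner recovers the list from it.

By privacy and exactness, the test accepts $y$ with overwhelming probability. At most $2^{\nu+1}$ strings can ever be accepted, so it almost always rejects a uniform string. This contradicts the pseudorandomness of $y$. ■

## 5 Conclusion

In the reduced interaction model, naive Bayes learning has an efficient simulator under a standard assumption [YZW05]. Exact, efficient ID3 learning has none once a single customer colludes. Given a local generator, and up to sub-exponential security, even its indistinguishability form is equivalent to general obfuscation.

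Three questions remain. The first is whether Theorem 2.1 holds with Boolean attributes, since our construction uses large domains to carry the pad. The second is whether Theorem 3.4 holds without a local generator. The third is how fast the exponent in Theorem 4.1 grows with $k$. We show that it is unbounded, but not that it is linear.
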